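# STRICT FEASIBILITY IN SEPARABLE RECOURSE PROBLEMS: THE EFFECT OF THE NUMBER OF INEQUALITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $L^1$-multiplier theorem of Rockafellar and Wets requires a nonanticipative policy that satisfies the inequality constraints with a positive margin. We ask how much margin can be inferred by examining the scenarios one at a time. Consider a separable convex problem with $N\ge2$ stages, compact decision sets, $m$ inequality constraints and essentially complete recourse. If each scenario admits margin $\varepsilon$, then some policy has margin $\varepsilon/m^{N-1}$. For affine constraints, the worst-case loss factor is $1$ when $m=1$ and lies between $2$ and $576$ for every $N$ when $m=2$. When $m\ge3$ it is $(m-1)^N$, up to factors polynomial in $m$. Under the usual boundedness and interior assumptions, the worst-case $L^1$-norm of the multipliers obeys the same trichotomy. For linear control systems with $d$ states, convex stage constraints and essentially complete recourse, the worst-case loss factor is exactly $(d+1)d^{N-2}$.

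## 1. Introduction

Let $(\Xi,\mathcal F,\sigma)$ be a Borel probability space, and let $\mathcal F_1\subset\dots\subset\mathcal F_N=\mathcal F$, $N\ge2$, be sigma-fields containing the null sets. At stage $k$ a decision $u_k$ is taken from a nonempty compact convex set $U_k(\xi)\subset R^{n_k}$. It contributes $f_{0k}(\xi,u_k)$ to the cost and $f_{ik}(\xi,u_k)$ to the $i$th constraint. These functions are convex and continuous on $U_k(\xi)$, and they and $U_k$ are $\mathcal F_k$-measurable in $\xi$.

Write $U=U_1\times\dots\times U_N$. A *policy* is a selection of $U$ whose $k$th component is $\mathcal F_k$-measurable for each $k$. The separable recourse problem of Rockafellar and Wets [1, §3] is:

**SP** Minimize $E\{f_0(\xi,u(\xi))\}$ over all policies with $f_i(\xi,u(\xi))\le0$ a.s. for $i=1,\dots,m$, where $f_i(\xi,u)=\sum_k f_{ik}(\xi,u_k)$.

Let $D(\xi)$ be the set of $u\in U(\xi)$ that satisfy the $m$ constraints, and let $D^k(\xi)$ be its projection on the first $k$ components. The problem has *essentially complete recourse* if $D^k$ is $\mathcal F_k$-measurable for every $k$. *We assume this throughout.*

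A decision sequence has *margin* $t$ in scenario $\xi$ if $f_i(\xi,u)\le-t$ for $i=1,\dots,m$. A policy has margin $t$ if this holds almost surely. The strict feasibility hypothesis of [1] includes the existence of a policy with positive margin. Verifying it is itself a multistage stochastic program. The following condition involves only one deterministic convex program for each scenario:

$$\text{for almost every }\xi,\ \text{some }u\in U(\xi)\text{ has margin }\varepsilon>0.\tag{1.1}$$

In general (1.1) gives no margin to any policy. For example, impose $\xi_2-1\le u_1\le\xi_2$, where $\xi_2\in\{0,1\}$ is observed after $u_1$ is chosen. Each scenario admits margin $1/2$, but the only feasible policy has margin $0$. Essentially complete recourse excludes this example. How large a margin does it guarantee?

Call SP *affine* if the $f_{ik}$ with $i\ge1$ are affine in $u_k$. Let $K(m,N)$ be the infimum of the numbers $K$ such that every affine problem satisfying (1.1) has a policy with margin $\varepsilon/K$. No bound is placed on the dimensions $n_k$, on the number of scenarios, or on the size of the data relative to $\varepsilon$. Our main result is

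$$K(1,N)=1,\qquad 2\le K(2,N)\le576,\tag{1.2}$$

$$m(m-1)^{N-2}\le K(m,N)\le120(m+1)^3(m-1)^{N-1}\qquad(m\ge3).\tag{1.3}$$

Thus the horizon is harmless with one or two constraints. With more, each stage costs a factor $m-1$. We have not tried to optimize the constants.

In §2 we prove the lower bounds, together with an elementary upper bound $m^{N-1}$ for all convex constraints. We also show that the exponential loss cannot occur under the stronger condition of relatively complete recourse, and we derive the consequences for multipliers. The main work is in §3, where the base $m$ is lowered to $m-1$ for affine constraints. We do not know whether this is possible for nonaffine ones. In §4 the corresponding question for a control system is solved exactly.

Recourse conditions were first tied to summable multipliers in [2] and [3]. The general theory of Pennanen and Perkkiö [4] extends [1] to unbounded decisions and equality constraints, but it still assumes an adapted Slater point [4, Assumption 32]. The multiplier bounds used in dual dynamic programming by Guigues, Shapiro and Cheng [5, Lemma 4.1] likewise start from a strictly positive feasible point of the whole scenario tree. These works take the nonanticipative point as given, and we know of no earlier estimate of its margin in terms of $m$ and $N$.

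Our tools are the classical theorems of Helly and Minkowski [6]. One step in §3B borrows the fixed-threshold rule familiar from prophet inequalities and one-way trading [7], [8].

## 2. Basic estimates

We usually suppress $\xi$ and the words "almost surely". Let $e=(1,\dots,1)\in R^m$ and $g_k=-(f_{1k},\dots,f_{mk})$. We regard $x_k=\sum_{j\le k}g_j(u_j)$ as a stock of $m$ goods, with $x_0=0$. Margin $t$ then means $x_N\ge te$. The margin that a clairvoyant could reach from stock $x$ after stage $k$ is

$$\mu_k(x)=\max\Big\{t\ \Big|\ x+\sum_{j>k}g_j(u_j)\ge te\ \text{ for some }u_j\in U_j\Big\}.$$

This function is finite, concave and nondecreasing. It satisfies

$$\mu_k(x+se)=\mu_k(x)+s,\qquad \mu_{k-1}(x)=\max_{u_k\in U_k}\mu_k(x+g_k(u_k)).\tag{2.1}$$

Condition (1.1) says that $\mu_0(0)\ge\varepsilon$. A sequence $(u_1,\dots,u_k)\in U_1\times\dots\times U_k$ belongs to $D^k$ exactly when $\mu_k(x_k)\ge0$. So at stage $k$ we know whether $\mu_k(x_k)\ge0$, although we do not know the value of $\mu_k(x_k)$.

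Every decision below is taken from a set defined by Borel conditions on the data through stage $k$, on $D^k$, and on earlier choices. The future is used only to show that this set is nonempty and to evaluate the choice. The measurable selection theorem [9, Chap. III] therefore supplies an $\mathcal F_k$-measurable decision, and we do not mention it again.

A point $c$ has *depth* $\delta$ in a compact convex set $R$ if $c\in\delta p+(1-\delta)R$ for every $p\in R$. Equivalently, $\ell(c)\ge\delta\max_R\ell$ for every affine $\ell$ that is nonnegative on $R$. By Minkowski's theorem, a nonempty compact convex set of dimension at most $d$ has a point of depth $1/(d+1)$.

**LEMMA 1.** *Every nonempty compact convex $R\subset R^m$ contains a point $c$ such that, for each $p\in R$,*

$$c=\tfrac1m\,p+(1-\tfrac1m)\,w+se\quad\text{for some }w\in R,\ s\ge0.\tag{2.2}$$

*Proof.* Project $R$ along $e$ and take a point of depth $1/m$ in the image, which has dimension at most $m-1$. Let $c$ be the point of $R$ over it that is highest in the direction $e$. ∎

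We call such a point a *summit* of $R$. A sum of summits is a summit of the Minkowski sum. If $\mu_k\ge0$ on $R$, then (2.2) gives

$$\mu_k(c)\ge\tfrac1m\max\nolimits_R\mu_k.\tag{2.3}$$

**THEOREM 1.** *Under (1.1), SP has a policy with margin $\varepsilon/m^{N-1}$. If $D^k=D^{k-1}\times U_k$ for all $k$ outside a fixed set of $j$ stages, it also has a policy with margin $\varepsilon/m^{2j+1}$.*

*Proof.* At stage $k<N$, let $\Phi$ be the convex set of decisions that keep the sequence in $D^k$. Put $R=x_{k-1}+\operatorname{conv}g_k(\Phi)$. On $R$ the function $\mu_k$ is nonnegative and has maximum $\mu_{k-1}(x_{k-1})$. By concavity of $g_k$, some decision in $\Phi$ produces a stock that dominates a summit of $R$. Then $\mu_k(x_k)\ge\mu_{k-1}(x_{k-1})/m$. At stage $N$ the function $\mu_N$ is known, so nothing is lost.

For the second assertion, consider a run of consecutive stages with $D^k=D^{k-1}\times U_k$. At each of them choose an output dominating a summit of $\operatorname{conv}g_k(U_k)$. Since summits add, the whole run costs only one factor $m$. There are at most $j+1$ such runs and $j$ other stages. ∎

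Under relatively complete recourse in the sense of [1, §3], each constraint is assigned to a stage, and $D^k$ is described by the constraints assigned to stages $1,\dots,k$. Then $j\le m$, and the loss is bounded independently of $N$. Essentially complete recourse behaves differently.

**THEOREM 2.** *Let $m\ge2$ and $0<\eta<1$. There is an affine SP with polyhedral decision sets and finitely many scenarios, satisfying (1.1) for some $\varepsilon>0$, in which every feasible policy has*

$$E\{\min\nolimits_i x_N^i\}\le\frac{\varepsilon}{m(m-1)^{N-2}(1-\eta)^{N-1}}.\tag{2.4}$$

*Hence $K(m,N)\ge m(m-1)^{N-2}$.*

*Proof.* We specify the polytopes $G_k=g_k(U_k)$. Each is an affine image of a standard simplex, which serves as $U_k$.

Let $H=e^\perp$, and let $S_1$ be a simplex in $H$ with $m$ vertices. At stage 2, one of its vertices is marked uniformly at random, and another is then named $o$. Let $h$ be the affine function on $H$ that is $0$ at $o$ and $1$ at the other vertices.

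For $2\le k\le N-1$, let $v$ be the marked vertex of $S_{k-1}$. Obtain $S_k$ by keeping $o$ and replacing every other vertex $v'$ of $S_{k-1}$ by $(1-\eta)v+\eta v'$. At stage $k+1$, one of the $m-1$ vertices of $S_k$ other than $o$ is marked uniformly at random. Let $\lambda_k$ be the barycentric coordinate in $S_k$ of its marked vertex. Thus $S_k$ is known at stage $k$, and $\lambda_k$ at stage $k+1$.

Choose $p^*$ in the relative interior of $S_{N-1}$ with $\lambda_{N-1}(p^*)>1-\eta$. Choose $\varepsilon>0$ so small that, in every scenario,

$$B=\{x\in H\mid x\ge p^*-\varepsilon e\}\subset S_{N-1}\cap\{\lambda_{N-1}\ge1-\eta\}.$$

Set

$$G_1=S_1,\qquad G_k=o-S_{k-1}\ \ (1<k<N),\qquad G_N=-\operatorname{conv}\big(S_{N-1}\cup\{p^*-\varepsilon e\}\big).$$

The outputs $p^*,0,\dots,0,\varepsilon e-p^*$ establish (1.1).

Suppose $x\in H$ and $\mu_{N-1}(x)\ge t\ge0$. Then
$$x-(1-\theta)p-\theta(p^*-\varepsilon e)\ge te$$
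for some $p\in S_{N-1}$ and $\theta\in[0,1]$. Summing coordinates gives $\theta\varepsilon\ge t$. Also $x\in(1-\theta)p+\theta B$. Therefore

$$x\in S_{N-1},\qquad \lambda_{N-1}(x)\ge(1-\eta)t/\varepsilon.\tag{2.5}$$

Conversely, $\mu_{N-1}\ge0$ on $S_{N-1}$. So for $k<N$,

$$\{x\in H\mid\mu_k(x)\ge0\}=S_{N-1}+\sum_{j=k}^{N-2}(S_j-o).$$

This set contains $S_k$ and lies in the cone with apex $o$ generated by $S_k$. Every stock attainable before stage $N$ has $h\le1$. Hence $D^k$ is described by the condition $x_k\in S_k$, and recourse is essentially complete.

For a feasible policy, $E\lambda_1(x_1)=1/m$. For $1<k<N$, no output in $G_k$ increases $\lambda_{k-1}$, and $\lambda_{k-1}\ge(1-\eta)h$ on $S_k$. Consequently

$$E\{\lambda_k(x_k)\mid\mathcal F_k\}=\frac{h(x_k)}{m-1}\le\frac{\lambda_{k-1}(x_{k-1})}{(m-1)(1-\eta)}.$$

Iterating and applying (2.5) gives (2.4). ∎

By a *multiplier* we mean a summable $y\ge0$ such that $\min\mathrm{SP}\le E\{f_0+\sum_i y_if_i\}$ for every policy, feasible or not. These are the functions $y$ in the Kuhn–Tucker conditions of [1, Theorem 4].

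**THEOREM 3.** *Suppose that the sets $U_k(\xi)$ are uniformly bounded and contain balls of a fixed positive radius. Suppose that on these sets the $f_{ik}$, $i\ge1$, are uniformly bounded and the $|f_{0k}|$ have a summable bound. Let $\omega=E\{\max_Uf_0-\min_Uf_0\}$. Under (1.1) multipliers exist, and all of them satisfy*

$$E\sum_i y_i\le K\omega/\varepsilon,\tag{2.6}$$

*with $K=m^{N-1}$ in general and $K=K(m,N)$ in the affine case.*

*For every $m\ge2$ there is such a problem, with linear cost, affine constraints and $\omega=1$, in which all multipliers satisfy*
$$E\sum_i y_i\ge \frac{m(m-1)^{N-2}}{5\varepsilon},$$
*although the multipliers of each scenario problem have sum at most $1/\varepsilon$.*

*Proof.* Take a policy with margin $t>0$. Mix it with a small multiple of a policy that selects centers of the given balls. The result has positive margin and is the center of a ball of fixed radius in $D(\xi)$. This is strict feasibility in the sense of [1]. Under that hypothesis and essentially complete recourse, the Lagrangian $E\{f_0+\sum_i y_if_i\}$ has a saddle point over policies and summable $y\ge0$ [1, Corollary to Theorem 1]. So multipliers exist.

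Inserting the policy of margin $t$ in the definition of a multiplier gives the usual estimate $tE\sum_i y_i\le\omega$. This proves (2.6). Applied to a single scenario, it also proves the last assertion.

For the lower bound, let $t_1$ be the right side of (2.4). Add to the last stage of that example a variable $v\in[0,1]$ with cost $-v$ and output $-2t_1ve$. This changes neither (1.1) nor the sets $D^k$ for $k<N$. By (2.4), $\min\mathrm{SP}\ge-1/2$.

A feasible policy of the original example, combined with $v=1$, has $f_i\le2t_1$ for all $i\ge1$. Hence $-1/2\le-1+2t_1E\sum_i y_i$, that is, $E\sum_i y_i\ge1/(4t_1)$. Now take $\eta$ small. ∎

## 3. Affine constraints

In this section SP is affine and (1.1) holds. Put

$$G_k=g_k(U_k),\qquad A_k=G_1+\dots+G_k,\qquad W_k=\{x\mid\mu_k(x)\ge0\},\qquad V_k=A_k\cap W_k,$$

with $A_0=V_0=\{0\}$. These sets are closed and convex, and $W_{k-1}=W_k-G_k$. The set $V_k$ is the image of $D^k$, so it is known at stage $k$, even though $W_k$ need not be. Policies correspond to adapted paths with $x_k-x_{k-1}\in G_k$.

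By (2.1), each $v\in V_{k-1}$ has a *successor* in $(v+G_k)\cap V_k$, and each point of $V_k$ is a successor of some point of $V_{k-1}$. Any $\mathcal F_k$-measurable point of $V_k$ can therefore be continued adaptedly through $V_{k+1},\dots,V_N$. Moreover $\max_{V_k}\mu_k\ge\varepsilon$.

We say that a path *secures* $t$ at stage $k$ if

$$x_k-te\in V_k.\tag{3.1}$$

From then on it can copy the increments of a feasible continuation of $x_k-te$, and it ends with $x_N\ge te$.

### A. Three or more constraints

The idea is that at each stage either a margin can be secured, or the feasible successors lie close to a hyperplane. In the second case Helly's theorem can be applied in dimension $m-1$.

**THEOREM 4.** *If $m\ge3$, an affine SP satisfying (1.1) has a policy with margin*

$$t=\frac{\varepsilon}{120(m+1)^3(m-1)^{N-1}}.$$

*Proof.* Set $\nu_k=N-k+1$ and $\delta_0=\gamma_0=1/(m+1)$. For $k\ge1$ let

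$$\alpha_k=\frac1{(\nu_k+1)(\nu_k+2)},\qquad \delta_k=\frac{(1-\alpha_k)^2\delta_{k-1}}{m-1},\qquad \gamma_k=\frac{\alpha_k\delta_{k-1}}{m+1}.$$

Since $\alpha_k\le1/6$, we have $\gamma_k\le\delta_k$. Since $\alpha_{k+1}\le2\alpha_k$, the $\gamma_k$ are nonincreasing. Since $\sum\alpha_k\le1/2$, we have $\delta_{k-1}\ge(m-1)^{1-k}/(4(m+1))$. Together with the inequality $\nu(\nu+1)(\nu+2)\le15\cdot2^{\nu-1}$ for positive integers $\nu$, this gives

$$\frac{\nu_kt}{\varepsilon}\le\frac{\gamma_k}{2(m+1)}\qquad(k=1,\dots,N).\tag{3.2}$$

For an affine function $\ell$ on $R^m$, write $\dot\ell=\ell(x+e)-\ell(x)$ and $M_k(\ell)=\max_{V_k}\ell$. Call $\ell$ *admissible at $k$* if

$$\ell\ge0\text{ on }V_k\quad\text{and}\quad0\le\varepsilon\dot\ell\le\nu_kM_k(\ell).$$

This class is known at stage $k$. Until $t$ is secured, we maintain $x_k\in V_k$ and

$$\ell(x_k)\ge\delta_kM_k(\ell)\quad\text{for all }\ell\text{ admissible at }k,\tag{3.3}$$

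$$x_k\in\gamma_kp+(1-\gamma_k)A_k\quad\text{for all }p\in V_k.\tag{3.4}$$

Both conditions hold for $k=0$.

*Two consequences of these conditions.* Let $W\supset V_k$ be closed and convex with $W+R_+e\subset W$. Suppose that $W$ meets $V_k-(\varepsilon/\nu_k)e$. Then every affine function nonnegative on $W$ is admissible at $k$. By separation, (3.3) implies

$$x_k\in\delta_kp+(1-\delta_k)W\quad\text{for all }p\in V_k.\tag{3.5}$$

Take $W=W_k$. By (3.4) and (3.5), the point $(x_k-\gamma_kp)/(1-\gamma_k)$ lies in both $A_k$ and $W_k$. Thus

$$x_k\text{ has depth }\gamma_k\text{ in }V_k.\tag{3.6}$$

*The available successors.* Assume (3.3) and (3.4) at stage $k-1$. Write $\delta=\delta_{k-1}$ and $R=(x_{k-1}+G_k)\cap V_k$. Let $\ell$ be admissible at $k$, and let $p=p^-+g\in V_k$, with $p^-\in V_{k-1}$ and $g\in G_k$. We claim that some $r\in R$ satisfies

$$r-x_{k-1}\in\delta g+(1-\delta)G_k,\qquad \ell(r)\ge\delta\ell(p).\tag{3.7}$$

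Put $W'=W_k\cap\{\ell\ge0\}$. Let $p^\ell$ and $p^\mu$ maximize $\ell$ and $\mu_k$ on $V_k$, and let $p^\circ=(\nu_kp^\ell+p^\mu)/(\nu_k+1)$. Since $\nu_k+1=\nu_{k-1}$,

$$\mu_k(p^\circ)\ge\varepsilon/\nu_{k-1},\qquad \ell(p^\circ)\ge\varepsilon\dot\ell/\nu_{k-1}.$$

Hence $p^\circ-(\varepsilon/\nu_{k-1})e\in W'$. It follows that $W=W'-G_k$ satisfies the hypotheses of (3.5) at stage $k-1$. So $x_{k-1}=\delta p^-+(1-\delta)(w-g')$ for some $w\in W'$ and $g'\in G_k$. The point

$$r=x_{k-1}+\delta g+(1-\delta)g'=\delta p+(1-\delta)w$$

belongs to $A_k\cap W'$ and satisfies (3.7).

Similarly, (3.6) at stage $k-1$ shows that $R$ meets $\gamma_{k-1}p+(1-\gamma_{k-1})V_k$ for each $p\in V_k$. Hence

$$\max\nolimits_R\ell\ge\gamma_kM_k(\ell)\quad\text{for every affine }\ell\ge0\text{ on }V_k.\tag{3.8}$$

*The alternative.* If $R-te$ meets $V_k$, we secure $t$. Otherwise strict separation gives an affine $\ell_0$ that is nonnegative on $V_k$ and negative on $R-te$. Since $R\subset V_k$, we have $\dot\ell_0>0$, and we normalize to $\dot\ell_0=1$. Then $0\le\ell_0<t$ on $R$. By (3.8), $M_k(\ell_0)\le t/\gamma_k$.

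Let $Px=x-\ell_0(x)e$ be the projection onto the hyperplane $H=\{\ell_0=0\}$, and put $\hat\delta=(1-\alpha_k)\delta/(m-1)$. Consider in $H$ the compact convex set $PR$ and the sets $\{\ell\ge\hat\delta\}$, where $\ell$ is admissible at $k$ and $M_k(\ell)=1$. For these functions,

$$\ell(x)-\frac{\nu_k}{\varepsilon}\,\ell_0(x)\le\ell(Px)\le\ell(x)\qquad(x\in V_k).\tag{3.9}$$

All the sets $\{\ell\ge\hat\delta\}$ have a common point in $H$. Indeed, if $c$ has depth $1/(m+1)$ in $V_k$, then (3.2) and (3.9) give

$$\ell(Pc)\ge\frac1{m+1}-\frac{\nu_kt}{\varepsilon\gamma_k}\ge\frac1{2(m+1)}\ge\hat\delta.$$

Any $m-1$ of them also have a common point in $PR$. Given $\ell_1,\dots,\ell_{m-1}$, use (3.7) to choose $r_i\in R$ with $\ell_i(r_i)\ge\delta$. The average $r'$ of the $r_i$ satisfies

$$\ell_i(Pr')\ge\frac{\delta}{m-1}-\frac{\nu_kt}{\varepsilon}\ge\frac{\delta}{m-1}-\gamma_k\ge\hat\delta.$$

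So any $m$ members of the family intersect. Since $\dim H=m-1$, Helly's theorem gives a point common to all of them. By (3.9), some $\hat r\in R$ satisfies $\ell(\hat r)\ge\hat\delta M_k(\ell)$ for every $\ell$ admissible at $k$.

*The decision.* Let $\bar r$ have depth $1/(m+1)$ in $R$, and take

$$x_k=(1-\alpha_k)\hat r+\alpha_k\bar r.$$

Then (3.3) holds. For (3.4), let $p=p^-+g$ as before, and apply (3.7) with $\ell=0$. The depth of $\bar r$ gives $x_k-x_{k-1}\in\gamma_kg+(1-\gamma_k)G_k$. Since $\gamma_k\le\gamma_{k-1}$, we also have $x_{k-1}\in\gamma_kp^-+(1-\gamma_k)A_{k-1}$. Adding the two relations proves (3.4).

Finally, suppose $t$ is never secured. Each coordinate function is admissible at $N$, with maximum at least $\varepsilon$ on $V_N$. So (3.3) and (3.2) give $x_N\ge\delta_N\varepsilon e\ge te$. ∎

### B. Two constraints

For $m=2$ the estimate (3.2) fails, and a bound independent of $N$ needs another argument. We show that the process passes through a bounded number of phases, each of which costs a constant factor.

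Let $q(x)=x^1-x^2$, so that $q$ vanishes exactly on the multiples of $e$. Call $x'\in x+G_k$ an *optimal successor* of $x$ if $\mu_k(x')=\mu_{k-1}(x)$.

**LEMMA 2.** *Let $m=2$, $b'\in b+G_k$ and $\mu_{k-1}(b)=\mu_k(b')=0$. Then every $x$ has an optimal successor $x'$ with $q(x'-b')$ between $0$ and $q(x-b)$.*

*Proof.* The point $b'$ maximizes $\mu_k$ on $b+G_k$. So $\mu_k$ has a supergradient $\pi$ at $b'$ with $\pi\cdot h\le0$ for all $h\in G_k-(b'-b)$. By (2.1), $\pi\cdot e=1$. Hence

$$\mu_k(b'+v)=\pi\cdot v+\psi(q(v)),$$

where $\psi$ is concave and attains its maximum at $0$.

Write an optimal successor of $x$ as $b'+(x-b)+h$. Suppose that $q(x-b)+q(h)$ lies outside the interval between $0$ and $q(x-b)$. Replace $h$ by $\theta h$, where $\theta\in[0,1]$ brings this number to the nearest endpoint of the interval. Neither term of $\mu_k$ decreases. ∎

**THEOREM 5.** *If $m=2$, an affine SP satisfying (1.1) has a policy with margin $\varepsilon/576$.*

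*Proof.* Put $t=\varepsilon/144$.

*Step 1: until a constraint restricts the decisions.* Let $\kappa$ be the first stage with $V_\kappa\ne A_\kappa$. Before $\kappa$, take summits of the $G_k$ as increments. Then $x_k$ is a summit of $A_k=V_k$, so $\mu_k(x_k)\ge\varepsilon/2$. If there is no such $\kappa$, we are done.

Otherwise choose $b\in V_\kappa\cap\operatorname{cl}(A_\kappa\setminus V_\kappa)$. By continuity, $\mu_\kappa(b)=0$. Apply (2.2) to $x_{\kappa-1}$ and a predecessor of $b$. This shows that we can move to a point $\frac12b+\frac12w+se$, with $w\in V_\kappa$ and $s\ge0$. We can also move to a summit $x'$ of $(x_{\kappa-1}+G_\kappa)\cap V_\kappa$, and $\mu_\kappa(x')\ge\varepsilon/4$ by (2.3).

We take the average of these two moves. With $c=(w+2x')/3\in V_\kappa$ and $\bar x=(b+c)/2$, we obtain

$$x_\kappa\ge\tfrac12\bar x+\tfrac12c,\qquad \mu_\kappa(c)\ge\varepsilon/6=24t.$$

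We shall construct two adapted feasible paths from $\bar x$, at least one of which ends at or above $te$ in each scenario. Give each of their increments weight $1/4$, and give weight $1/2$ to a feasible continuation of $c$. The resulting policy has margin $t/4=\varepsilon/576$.

Fix an adapted feasible continuation $b_k$ of $b$, with increments $\beta_k$. By (2.1), $\mu_k(b_k)=0$ for all $k\ge\kappa$. Let $\Delta=c-b$. If $q(\Delta)=0$, then $\Delta=\mu_\kappa(c)e$, and $\bar x$ already secures $t$. Otherwise we may assume $q(\Delta)>0$, changing the sign of $q$ if necessary. For $s,z\in[0,1]$ define

$$\rho_k(s)=\max\{h\mid\beta_k-s\Delta+he\in G_k\},\qquad F_k(z)=\mu_k(b_k+z\Delta),$$

with $\max\emptyset=-\infty$. One may think of $\rho_k(s)$ as the revenue from selling $s$ units of $\Delta$. It is concave, upper semicontinuous and known at stage $k$, and $\rho_k(0)=0$. Lemma 2 gives

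$$F_{k-1}(z)=\max_{0\le s\le z}\{\rho_k(s)+F_k(z-s)\},\qquad F_\kappa(1)\ge24t.\tag{3.10}$$

Let $\tau$ be the first $k>\kappa$ with $b_k+\Delta\notin V_k$, or $N+1$ if there is none. The segment $[b_k,b_k+\Delta]$ always lies in $A_k$, and it lies in $V_k$ for $k<\tau$.

*Step 2: the first path sells.* For $\kappa<k<\tau$, let $s_k$ maximize $\rho_k(s)-4ts$ on $[0,1]$. Use the increment

$$\beta_k+\tfrac14\big(-s_k\Delta+\rho_k(s_k)e\big)$$

until $\sum_j\rho_j(s_j)$ reaches $4t$. Since $\rho_j(s_j)\ge4ts_j$, we have $\sum_j s_j\le2$ up to and including that stage. The stock is therefore a point of $[b_k,b_k+\Delta/2]$ plus $\frac14\sum_j\rho_j(s_j)e$. If the revenue reaches $4t$, the path secures $t$.

If it does not, continue feasibly from stage $\tau$. In this case, for any $s_j^*\ge0$ with sum at most $1$,

$$\sum_{\kappa<j<\tau}\rho_j(s_j^*)\le4t+\sum_{\kappa<j<\tau}\big(\rho_j(s_j)-4ts_j\big)<8t.$$

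By (3.10),

$$\max\nolimits_{[0,1]}F_{\tau-1}\ge16t.\tag{3.11}$$

It remains to make the second path succeed on this event, which is known at stage $\tau-1$.

*Step 3: the second path waits.* It stays at $b_k+\Delta/2$ for $k<\tau$. If the first path has secured $t$, the second then continues in any feasible way. So assume that it has not, and hence that (3.11) holds. If $\tau=N+1$, the final margin is $F_N(1/2)\ge8t$, because $F_N$ is concave and nonnegative on $[0,1]$.

Let $\tau\le N$. Suppose that some point of $[b_{\tau-1},b_{\tau-1}+\Delta]$ has a move securing $2t$ at stage $\tau$. Average this move with a feasible move from the mirror-image point of the segment. This secures $t$ from the midpoint. We may therefore assume that no point of the segment has such a move. In particular,

$$\rho_\tau(s)<2t\qquad(0\le s\le1),\tag{3.12}$$

because $b_{\tau-1}+s\Delta$ can move to $b_\tau+\rho_\tau(s)e$ whenever $\rho_\tau(s)$ is finite.

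Let $\bar z$ be the largest $z\in[0,1]$ with $\rho_\tau(1-z)+F_\tau(z)\ge0$. It exists by (3.10). It is known at stage $\tau$, since the inequality expresses membership of a successor of $b_{\tau-1}+\Delta$ in $V_\tau$. As $F_\tau(1)<0$, we have $\bar z<1$, and concavity forces equality at $\bar z$. Thus

$$c_\tau=b_\tau+\bar z\Delta+\rho_\tau(1-\bar z)e$$

is a successor of $b_{\tau-1}+\Delta$ with $\mu_\tau(c_\tau)=0$.

We must have $\rho_\tau(1-\bar z)>-2t$. Otherwise $b_\tau+\bar z\Delta-2te$ would lie between $c_\tau$ and $b_\tau+\bar z\Delta$, hence in $V_\tau$, and the move $\beta_\tau$ from $b_{\tau-1}+\bar z\Delta$ would secure $2t$. By concavity, $\rho_\tau>-2t$ on $[0,1-\bar z]$.

By (3.10)–(3.12), $F_\tau(z)>14t$ for some $z\in(0,1]$. The maximality of $\bar z$ now implies $z\le\bar z$. The point $p_\tau=b_\tau+(z/\bar z)(c_\tau-b_\tau)$ therefore satisfies

$$p_\tau\in[b_\tau,c_\tau],\qquad \mu_\tau(p_\tau)\ge12t.\tag{3.13}$$

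The second path moves to $(b_\tau+c_\tau)/2$.

*Step 4: between two paths of zero margin.* By Lemma 2, continue $c_\tau$ adaptedly and feasibly, with increments $\beta_k'$, so that

$$q(b_k)\le q(c_k),\qquad q(\beta_k')\le q(\beta_k).$$

Then $\mu_k(c_k)=0$. Let

$$\tilde G_k=\{g\in G_k\mid q(\beta'_k)\le q(g)\le q(\beta_k)\},\qquad \tilde A_k=[b_\tau,c_\tau]+\sum_{\tau<j\le k}\tilde G_j\subset A_k.$$

For the analysis only, continue $p_\tau$ by optimal successors $p_k$, with increments in $\tilde G_k$ and with $q(b_k)\le q(p_k)\le q(c_k)$. This is possible for the following reason. The values of $q$ at the optimal successors of $p_{k-1}$ form an interval. By Lemma 2, applied to each of the two paths, that interval meets both

$$[\,q(b_k),\ q(p_{k-1})+q(\beta_k)\,]\quad\text{and}\quad[\,q(p_{k-1})+q(\beta_k'),\ q(c_k)\,].$$

These two intervals meet each other, so all three have a common point. Thus $p_k\in\tilde A_k$, and $\mu_k(p_k)\ge12t$ by (3.13).

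Let $\tilde x_k$ start at $(b_\tau+c_\tau)/2$. Take as its $k$th increment the highest point of $\tilde G_k$ on the line $(\beta_k+\beta_k')/2+Re$. This increment is a summit of $\tilde G_k$, so $\tilde x_k$ is a summit of $\tilde A_k$. The path is adapted, and $\tilde x_k\ge(b_k+c_k)/2$, so $\tilde x_k\in V_k$. Define the known quantity

$$a_k=\max\{a\mid\tilde x_k-ae\in A_k\}.$$

Write $p_k=\bar p_k+he$ with $\bar p_k\in[b_k,c_k]\subset\tilde A_k$. Concavity on this segment gives

$$\mu_k(\tilde x_k)\ge\tfrac12\mu_k(\bar p_k)\ge6t-h/2.$$

On the other hand, $\tilde x_k=\frac12p_k+\frac12w+se$ with $w\in\tilde A_k$ and $s\ge0$. Since $\frac12\bar p_k+\frac12w\in A_k$, we have $a_k\ge h/2$. Hence

$$\mu_k(\tilde x_k)+a_k\ge6t,\qquad \mu_\tau(\tilde x_\tau)\ge6t.\tag{3.14}$$

The second path follows $\tilde x_k$ until the first $k>\tau$ with $a_k\ge2t$. If there is no such stage, its final margin is at least $4t$.

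Otherwise $\mu_{k-1}(\tilde x_{k-1})\ge4t$ by (3.14). A summit $x'$ of $(\tilde x_{k-1}+G_k)\cap V_k$ then has $\mu_k(x')\ge2t$. Move to $x=(\tilde x_k+x')/2$. We have $\mu_k(x)\ge t$ and $x-te\in A_k$. So $x-te\in V_k$, and $t$ is secured. ∎

Theorems 1, 2, 4 and 5 together prove (1.2) and (1.3).

## 4. A control problem with state constraints

In a control problem the stages are linked through the state, and the number of constraints may grow with $N$. The dimension of the state then takes the place of $m-1$, and the constant can be found exactly.

Consider dynamics of the type treated in [1, §4]:

$$x_1=\zeta_1,\qquad x_{k+1}=Ax_k+Bu_k+\zeta_{k+1},\qquad x_k\in R^d,$$

where $d\ge1$ and $\zeta_k$ is $\mathcal F_k$-measurable. The controls lie in sets $U_k$ as before. At each stage there are finitely many constraints $\varphi_{ik}(\xi,x_k,u_k)\le0$. The functions $\varphi_{ik}$ are finite and convex in $(x_k,u_k)$ and $\mathcal F_k$-measurable in $\xi$. Margin $t$ now means $\varphi_{ik}\le-t$ for all $i$ and $k$. Essentially complete recourse refers to the set of feasible control sequences.

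**THEOREM 6.** *Suppose that this problem has essentially complete recourse and that almost every scenario admits margin $\varepsilon$. Then some policy has margin*

$$\frac{\varepsilon}{(d+1)d^{N-2}}.$$

*For all $d\ge1$ and $N\ge2$ the constant is best possible.*

*Proof.* Put $z_k=Ax_k+Bu_k$ and $z_0=0$. Let $V_k$ be the set of values of $z_k$ produced by sequences in $D^k$. Let $C_k\subset V_k$ consist of the values produced by those sequences that also have margin $\varepsilon$ at stages $1,\dots,k$. Both sets are nonempty, compact, convex and known at stage $k$.

Set $\delta_0=1$ and $\delta_k=1/((d+1)d^{k-1})$ for $k\ge1$. We maintain

$$z_k\in\delta_kp+(1-\delta_k)V_k\quad\text{for all }p\in C_k.\tag{4.1}$$

Assume this at stage $k-1$. Let $R$ be the compact convex set of points of $V_k$ that can be reached with margin $\delta_{k-1}\varepsilon$ in the constraints of stage $k$.

Each $p\in C_k$ is reached with margin $\varepsilon$ from some $p^-\in C_{k-1}$. Write $z_{k-1}=\delta_{k-1}p^-+(1-\delta_{k-1})w$ with $w\in V_{k-1}$. Mix the control leading from $p^-$ to $p$ with a feasible control leading from $w$ into $V_k$. This shows that $R$ meets $\delta_{k-1}p+(1-\delta_{k-1})V_k$.

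Consider $R$ together with the sets $\{\ell\ge\delta_k\max_{C_k}\ell\}$, where $\ell$ is affine and nonnegative on $V_k$. Any $d+1$ of the latter sets contain the average of the corresponding maximizers in $C_k$, because $\delta_k\le1/(d+1)$. Any $d$ of them contain the average of the corresponding maximizers in $R$, because $\delta_k\le\delta_{k-1}/d$. Helly's theorem gives $z_k\in R$ satisfying (4.1). The resulting policy has margin $\delta_{N-1}\varepsilon$.

For sharpness, use the simplices of Theorem 2 with $m=d+1$, and identify $H$ with $R^d$. Take $A=B=I$, $\zeta_k=0$ and $U_k=G_k$ for $k<N$. Impose constraints only at stage $N$, namely

$$-\lambda(x_N)/\lambda(p^*)\le0$$

for each of the $d+1$ barycentric coordinates $\lambda$ of $S_{N-1}$. As in Theorem 2, $D^k$ is described by $z_k\in S_k$ for $k<N$, so recourse is essentially complete. Every scenario admits margin $1$. The estimate of $E\lambda_{N-1}$ in that proof bounds the margin of every policy by

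$$\frac1{(d+1)d^{N-2}(1-\eta)^{N-1}}.$$

Let $\eta\to0$. ∎
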